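# THE CRITICAL GAIN EXPONENT OF THE ROBBINS-MONRO PROCEDURE WITH NORMAL ERRORS AT NON-ISOLATED ANALYTIC MINIMA

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the procedure $X_{n+1}=X_n-a_n(\nabla f(X_n)+\xi_n)$ in $\mathbb R^d$ with i.i.d. standard normal errors and gains $a_n=a_1n^{-1/p}$, $p>2$. Let $K$ be a compact set of local minimizers with a common value, near which $f$ is real analytic and nowhere locally constant. The set $K$ may be a single point in a continuum of minimizers.

We show that $X_n$ converges to $K$ with positive probability if $p<2+\Delta(K)$, and with probability zero if $p>2+\Delta(K)$. Here $\Delta(K)$ is the decay exponent of a Dirichlet eigenvalue. It is at least the drop of the real log canonical threshold at $K$. It equals this drop at the origin of a weighted homogeneous polynomial, but in general it can be larger. For example, when $f=(y^2-x^3)^2$, bounded runs occur and almost surely converge to the cusp if $2<p<25/12$, while almost every run is unbounded if $p>25/12$.

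*Key words and phrases:* Robbins-Monro procedure, almost sure convergence, non-isolated minima, real log canonical threshold, subanalytic sets.

## 1. Introduction

Robbins and Monro (1951) proposed to locate a root of a regression function $M$ by the recursion

$$X_{n+1}=X_n-a_n(M(X_n)+\xi_n),$$

where $\xi_n$ is the error of the $n$th observation. A basic question is how slowly the gains $a_n$ may decrease. For a single stable root on the line, and under mild conditions on $M$, Li (1994) showed that the errors alone decide. With centered i.i.d. errors and $a_n=n^{-1/p}$, almost sure convergence is equivalent to $E|\xi_1|^p<\infty$. In particular, normal errors permit every $p$. Nguyen et al. (2026) give moment conditions in several dimensions for a unique root with a quadratic Lyapunov function.

In singular and overparametrized models $M=\nabla f$, and the minimizers of $f$ form a continuum. Bounded runs still approach the set of roots (Benaïm (1999), Mertikopoulos et al. (2020)), but this does not say where in that set they go. Tadić (2015) and Dereich and Kassing (2021) proved convergence to a single point for analytic $f$, using gains that are in particular square summable. When $\sum a_n^2=\infty$ one expects the iterates to wander among the minimizers, as they do along a smooth manifold (cf. Li, Wang and Arora (2022)).

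We show that a singularity can stop this wandering. For normal errors and every analytic $f$ we determine the critical value of $p$. Apart from the boundary case, the condition for convergence to $K$ with positive probability is $\sum a_n^{2+\Delta(K)}<\infty$. Thus the geometry of the roots limits $p$ in the same way as the moments do in Li's theorem.

The closest work concerns Gibbs measures and Langevin dynamics. Watanabe (2009) described the concentration of $e^{-\beta f}$ at singularities. Gong, He and Shen (2025) proved low-temperature Poincaré inequalities under a local Polyak-Łojasiewicz condition. Larsson (2026) related Langevin dynamics along an analytic zero set to its singularity types. Wang and Zhu (2026a, b) studied exponentially slow transitions between singular wells, and logarithmic annealing. We know of no earlier determination of the critical exponent for a given singularity.

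Our criterion is a polynomial counterpart of the critical depth in simulated annealing (Hajek (1988), Holley, Kusuoka and Stroock (1989)), and our entropy estimate follows the method of Miclo (1992). Two further tools are borrowed. The Lipschitz geometry of Valette (2005, 2012) shows that a trap present at arbitrarily small scales is present at all small scales. The coin theorem of Brody and Verbin (2010) controls the non-reversibility of the recursion over long times.

Section 2 states the convergence theorems, and Section 3 states the properties of $\Delta$. Their proofs are in Sections 4 and 5, respectively.

## 2. Convergence of the Procedure

Let $f$ be continuously differentiable on $\mathbb R^d$, and let

$$X_{n+1}=X_n-a_n(\nabla f(X_n)+\xi_n),\qquad n\ge1. \tag{2.1}$$

We assume throughout:

(A) $a_n=a_1n^{-1/p}$, with $a_1>0$ and $p>2$.

(N) The $\xi_n$ are i.i.d. $N(0,I_d)$ and independent of $X_1$, which is arbitrary.

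Covariance $\sigma^2I_d$ reduces to (N) by rescaling $f$ and $a_1$. We consider sets $K$ with the following property.

(F) $K$ is nonempty and compact, and $f=0$ on $K$. On some neighborhood of $K$, $f$ is real analytic, nonnegative, and not identically zero on any ball.

Write $X_n\to K$ for $\operatorname{dist}(X_n,K)\to0$. Put

$$\|u\|_\beta^2=\int u^2e^{-\beta f}dx,\qquad \mathcal E_\beta(u)=\int|\nabla u|^2e^{-\beta f}dx.$$

For a bounded open set $G$, let $\Lambda_G(\beta)$ be the infimum of $\mathcal E_\beta(u)/\|u\|_\beta^2$ over nonzero Lipschitz $u$ with compact support in $G$. Let $\Lambda^{(2)}_G(\beta)$ be the infimum, over two-dimensional spaces of such functions, of the maximum of this ratio. Define

$$\Delta(K)=\inf_{G\supset K}\ \limsup_{\beta\to\infty}\frac{-\log\Lambda_G(\beta)}{\log\beta}. \tag{2.2}$$

We shall see that $0\le\Delta(K)\le\infty$.

**Theorem 2.1.** *Suppose* (A), (N) *and* (F) *hold.*

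(i) *If $p<2+\Delta(K)$, then $P\{X_n\to K\}>0$.*

(ii) *If $p>2+\Delta(K)$, then $K$ has a neighborhood $G$ such that almost surely $X_n\notin G$ infinitely often.*

When there is no competing trap, the conclusion of (i) becomes almost sure.

**Theorem 2.2.** *Suppose* (A) *and* (N) *hold, $K\subset L$ both satisfy* (F), *and $p<2+\Delta(K)$. Suppose that for some bounded open $G\supset L$,*

$$\limsup_{\beta\to\infty}\frac{-\log\Lambda^{(2)}_G(\beta)}{\log\beta}<p-2. \tag{2.3}$$

*Then $X_n\to K$ almost surely on the event $\{X_n\to L\}$.*

The *real log canonical threshold*, or local learning coefficient, is

$$\lambda(x)=\sup\{s>0: f^{-s}\text{ is integrable near }x\}.$$

A polynomial $f$ is *weighted homogeneous* if $f(t^{b_1}x_1,\dots,t^{b_d}x_d)=tf(x)$ for some $b_i>0$ and all $t>0$.

**Corollary 2.1.** *Suppose* (A) *and* (N) *hold. Let $f\ge0$ be a nonzero weighted homogeneous polynomial whose zero at the origin is not isolated. Put*

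$$b=\sum b_i,\qquad \lambda'=\inf_{x\ne0}\lambda(x),\qquad p^*=2+(\lambda'-b)_+ .$$

*If $p<p^*$, then $\{X_n\}$ is bounded with positive probability, and $X_n\to0$ almost surely on that event. If $p>p^*$, then $\{X_n\}$ is almost surely unbounded.*

**Remark 2.1.** For $(y^2-x^3)^2$ we have $b=5/12$ and $\lambda'=1/2$, so $p^*=25/12$. For $\sum_{i<j}x_i^2x_j^2$ with $d\ge2$ we have $b=d/4$ and $\lambda'=(d-1)/2$, so $p^*=(d+6)/4$. For $x_1^2+\dots+x_r^2$ with $r<d$ we get the classical value $p^*=2$.

**Remark 2.2.** We do not decide the boundary case $p=2+\Delta(K)$. The proofs use both the normality and the isotropy of the errors.

## 3. The Critical Exponent

The first result describes the traps. It is the only result of this section needed for Theorems 2.1 and 2.2.

**Theorem 3.1.** *Let $L$ satisfy* (F). *Inside any neighborhood of $L$ there are bounded open subanalytic sets $A_1,\dots,A_N$, called cells, which cover an open neighborhood $\Omega$ of $L$ up to a null set and have the following properties.*

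(a) *There are $\lambda_j>0$ such that, for large $\beta$ and all Lipschitz $u$,*

$$m_j(\beta):=\int_{A_j}e^{-\beta f}=\beta^{-\lambda_j+o(1)}, \tag{3.1}$$

$$\min_c\int_{A_j}(u-c)^2e^{-\beta f}\le C(\log\beta)^2\,\mathcal E_\beta(u), \tag{3.2}$$

$$\int_\Omega\beta f\,u^2e^{-\beta f}\le C(\|u\|_\beta^2+\mathcal E_\beta(u)). \tag{3.3}$$

(b) *Let $K\subset L$ be nonempty and compact, and let $0<\gamma<\Delta(K)$. There is a nonempty $S\subset\{1,\dots,N\}$ with the following property, where $\lambda_S=\min_{j\in S}\lambda_j$. For every open $G\supset K$ and all large $\beta$, some Lipschitz $u:\mathbb R^d\to[0,1]$ with compact support in $G$ satisfies*

$$J_\beta(u):=\mathcal E_\beta(u)+\sum_{j=1}^N\int_{A_j}(u-1_S(j))^2e^{-\beta f}\le\beta^{-\lambda_S-\gamma}. \tag{3.4}$$

Definition (2.2) concerns only a sequence of values of $\beta$. The point of (b) is that one set $S$ serves for all large $\beta$.

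Put $\lambda(K)=\min_K\lambda$ and $\lambda'(K)=\sup_{G\supset K}\inf_{G\setminus K}\lambda$, where $G$ is open.

**Theorem 3.2.** *Suppose* (F) *holds.*

(i) $\Delta(K)\ge\lambda'(K)-\lambda(K)\ge0$.

(ii) *Replacing $\limsup$ by $\liminf$ in* (2.2) *does not change $\Delta(K)$.*

(iii) *Let $(\tilde f,\tilde K)$ also satisfy* (F). *Suppose that $h$ is a bi-Lipschitz homeomorphism between neighborhoods of $K$ and $\tilde K=h(K)$, and that $C^{-1}f\le\tilde f\circ h\le Cf$. Then the two exponents are equal.*

In particular $\Delta(K)=\infty$ if $f$ has no other zeros near $K$. Every $p$ is then allowed, as in Li's theorem.

**Theorem 3.3.** *For $f$ as in Corollary* 2.1,

$$\Delta(\{0\})=(\lambda'-b)_+=\lambda'-\lambda(0).$$

*Moreover, for every bounded open $G\ni0$ we have $\Lambda_G(\beta)\ge\beta^{-(\lambda'-b)_++o(1)}$ and $\Lambda^{(2)}_G(\beta)\ge\beta^{o(1)}$.*

**Remark 3.1.** The first inequality of Theorem 3.2(i) can be strict. For $w=(x,z)\in\mathbb R^9\times\mathbb R$ put $Q_1=|x|^2-z^2$, $Q_2=|x|^2-4z^2$, and $f=Q_1^2(Q_2^2+z^{20})$. The zero set is the cone $Q_1=0$. Since $f\ge Q_1^2Q_2^2$, we have $\lambda=1/2$ at every zero, including the origin.

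Let $u$ be the product of three cutoffs: an angular one which equals one near the cone $Q_2=0$ and vanishes near $Q_1=0$, a radial one which removes $|w|\le\beta^{-1/8}$, and a fixed outer one. Then $\mathcal E_\beta(u)=O(\beta^{-1})$. The region where $z$ is of order $\beta^{-1/24}$ and $|Q_2|\le z^{10}$ gives $\|u\|_\beta^2\ge c\beta^{-3/4}$. Hence $\Delta(\{0\})\ge1/4$. So the procedure can be trapped at a point although the learning coefficient is constant on the set of minimizers.

## 4. Proofs for Results in Section 2

The letters $C,c,\kappa$ denote positive constants which may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

Take $L=K$ in Theorem 2.1. Fix the cells of $L$ and an open $\Omega_0\supset L$ with closure in $\Omega$. Every set $G$ on whose complement a chain is killed will be an open subset of $\Omega_0$. Multiplying $f$ by a cutoff equal to one near the cells, we may assume that $f$ is smooth, nonnegative and compactly supported.

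Put $\beta_n=2/a_n$, and abbreviate $\|\cdot\|_{\beta_n}$ and $\mathcal E_{\beta_n}$ to $\|\cdot\|_n$ and $\mathcal E_n$. The weight $e^{-\beta_nf}$ changes by a bounded factor over distances $O(a_n)$.

Let $g_n$ be the $N(0,a_n^2I_d)$ density. The transition density of (2.1) is $r_n(x,y)=g_n(y-x+a_n\nabla f(x))$. Define

$$\Gamma_n(x,y)=g_n(y-x)\exp\Big\{-\frac{f(x)+f(y)}{a_n}+\frac{(\nabla f(y)-\nabla f(x))\cdot(y-x)}{2a_n}\Big\},$$

and put $\pi_n(x)=\int\Gamma_n(x,y)dy$ and $q_n(x,y)=\Gamma_n(x,y)/\pi_n(x)$. Since $\Gamma_n$ is symmetric, $q_n$ is reversible with respect to $\pi_n$. We call the chain with transitions $q_n$ the *$q$-chain*.

Write $y=x+a_nz$ and $w_n=\exp(-\beta_nf+|\nabla f|^2/2)$. The trapezoidal rule gives

$$\log\frac{\Gamma_n(x,y)}{w_n(x)r_n(x,y)}=\frac{f(x)-f(y)+\frac12(\nabla f(x)+\nabla f(y))\cdot(y-x)}{a_n}=O\big(\min(a_n^2|z|^3,|z|)\big). \tag{4.1}$$

Therefore

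$$\pi_n=w_n(1+O(a_n^2))\asymp e^{-\beta_nf},\qquad \Gamma_n(x,y)=g_n(y-x)e^{-\beta_nf(x)+O(|z|)}. \tag{4.2}$$

Also $\pi_n(x)e^{\beta_nf(x)}$ is the standard normal expectation, in $z$, of

$$\exp\Big\{-\int_0^1\nabla f(x+sa_nz)\cdot z\,ds+\tfrac12(\nabla f(x+a_nz)-\nabla f(x))\cdot z\Big\}.$$

The exponent is $O(|z|)$, and its derivative in $a_n$ is $O(|z|^2)$. Hence

$$|\log\pi_{n+1}-\log\pi_n|\le C(1+\beta_nf)/n. \tag{4.3}$$

We work on blocks $k\le n\le2k$ with $k$ large, and write $a=a_k$ and $\beta=\beta_k$. Thus $k\asymp\beta^p$. All constants are uniform in $G$ and in the initial law.

**Lemma 4.1.** *Let $\mu_k$ be a measure on $G$ of mass at most one, and let $\mu_{k+1},\dots,\mu_{2k}$ be densities with $0\le\mu_{n+1}\le1_G\,\mu_nq_n$. Put $\rho_n=\mu_n/\pi_n$ and $V_n=\sqrt{1+\rho_n}-1$. For $k<n\le2k$ there are numbers $D_n,c_{jn}\ge0$ and smooth functions $v_n$, supported within distance $a$ of $G$, such that*

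$$\beta^{-2}\mathcal E_n(v_n)+\|v_n-V_n\|_n^2+\iint\Gamma_n(x,y)(V_n(x)-V_n(y))^2\le CD_n, \tag{4.4}$$

$$\int_{A_j}(V_n-c_{jn})^2\pi_n\le C\beta^2(\log\beta)^2D_n,\qquad c_{jn}^2m_j(\beta_n)\le C, \tag{4.5}$$

$$\|V_n\|_n+\|v_n\|_n\le C,\qquad \int|\mu_n-V_n^2\pi_n|\le\beta^{-\kappa}, \tag{4.6}$$

$$\sum_{k+\beta^2(\log\beta)^2\le n\le2k}D_n\le C\log\beta. \tag{4.7}$$

*If $\mu_k$ is a density with $\rho_k\le\beta^C$, then these estimates hold for $n=k$ too, and the sum in* (4.7) *may start at $k$.*

**Proof.** Put $\rho_n'=\mu_nq_n/\pi_n$ and $V_n'=\sqrt{1+\rho_n'}-1$, and define

$$D_n=\iint\Gamma_n(x,y)(V_n(x)-V'_n(y))^2.$$

Let $v_n$ be the convolution of $V_n$ with a mollifier of radius $a$, and let $\bar V_n(x)$ be the average of $V_n'$ over the ball $B(x,a)$. By (4.2), $\Gamma_n\ge ca^{-d}e^{-\beta_nf(x)}$ on $B(x,a)\times B(x,a)$.

The gradient of the mollifier has integral zero, so we may subtract $\bar V_n(x)$ from $V_n$ when computing $\nabla v_n(x)$. Jensen's inequality now bounds each of

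$$a^2\mathcal E_n(v_n),\quad \|v_n-\bar V_n\|_n^2,\quad \|V_n-\bar V_n\|_n^2,\quad \|V'_n-v_n\|_n^2$$

by $CD_n$. Hence $\|V_n-v_n\|_n^2+\|V_n-V_n'\|_n^2\le CD_n$, and (4.4) follows.

We have $V_n^2\le\rho_n=V_n^2+2V_n$, and $\int_G\pi_n\le\beta^{-\kappa}$ by (3.1). This gives (4.6). Let $c_{jn}$ be the mean of $v_n$ on $A_j$ for the weight $e^{-\beta_nf}$. Then (4.5) follows from (3.2), (4.4) and (4.6).

For (4.7), put

$$\phi(s)=(1+s)\log(1+s)-s,\qquad H_n=\int\phi(\rho_n)\pi_n,\qquad W_n=\beta_n\int f\mu_n.$$

We have $\phi(s)-\phi(t)-\phi'(t)(s-t)\ge(\sqrt{1+s}-\sqrt{1+t})^2$. Take $s=\rho_n(x)$ and $t=\rho_n'(y)$, and integrate against $\Gamma_n$. The linear term vanishes, so

$$\int\phi(\rho_n')\pi_n\le H_n-D_n.$$

The function $\phi$ is increasing, and the derivative of $\pi\phi(\mu/\pi)$ with respect to $\log\pi$ lies in $[-\mu,0]$. Thus (4.3) gives $H_{n+1}\le H_n-D_n+C(1+W_{n+1})/k$. Young's inequality $st\le\phi(s)+e^t$, used on $G$ with $t=\beta_nf/2$, gives $W_n\le C(1+H_n)$. Therefore

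$$H_{n+1}\le H_n-D_n+C(1+H_{n+1})/k. \tag{4.8}$$

If $\rho_k\le\beta^C$, then $H_k=O(\log\beta)$. By (4.8) this bound persists on the block, and summing (4.8) proves the last assertion.

In general $\mu_n\le Ca^{-d}$ for $n>k$, so $H_n\le C\log\beta+W_n\le C\beta$. Apply (3.3) to $v_n$, and use (4.4), (4.6) and $\rho_n\le2V_n^2+1$. This gives $W_n\le C(1+\beta^2D_n)$, and hence

$$D_n\ge c\beta^{-2}(H_n-C\log\beta).$$

Since $1/k=o(\beta^{-2})$, (4.8) yields $H_{n+1}\le(1-c\beta^{-2})H_n+C\beta^{-2}\log\beta$. After $\beta^2(\log\beta)^2$ steps we have $H_n=O(\log\beta)$. Summing (4.8) from there proves (4.7). ∎

When $p$ is large, comparing (2.1) with the $q$-chain step by step gives too large an error. We use the following *coin theorem* of Brody and Verbin (2010), in the form stated by Steinke, Vadhan and Wan (2017, Section 1.2).

Consider a deterministic automaton with at most $M$ states which reads at most $k$ independent signs in order and then accepts or rejects. Its transition rule may depend on the position. If the common mean of the signs is changed from $0$ to $\varepsilon$, then the acceptance probability changes by at most $C_M\varepsilon(\log k)^{C_M}$.

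**Lemma 4.2.** *Start* (2.1) *and the $q$-chain at the same point of $G$ at time $k$, and send each to a cemetery $\dagger$ when it leaves $G$. At any time $l\in[3k/2,2k]$ their laws are within $\beta^{-\kappa}$ in total variation.*

**Proof.** Put $\kappa_0=\min(1,p-2)/2$ and $T=\lceil\beta^{2+\kappa_0}\rceil$. Divide $[k,l]$ into windows with lengths between $T$ and $2T$. Let $P$ and $Q$ be the kernels of the two killed chains over one window.

*Step 1: one window.* By (4.1) and (4.2), the log likelihood ratio $\ell_n=\log(q_n/r_n)$ of one step satisfies

$$|\ell_n|\le Ca^2+C\min(a^2|z|^3,|z|).$$

Under either chain $z$ has uniformly normal tails. The conditional mean of $\ell_n$ is, up to sign, a relative entropy, so it is at most the conditional mean of $\ell_n^2e^{|\ell_n|}$ in absolute value. This is $O(a^4)$.

By Burkholder's inequality, for each $r$ the sum of the $\ell_n$ over a window has $L^r$ norm $O(a^2\sqrt T+a^4T)=O(\beta^{-3/4})$. Put $\varepsilon=\beta^{-1/2}$. Under either chain the sum exceeds $\varepsilon/4$ in absolute value with probability smaller than any power of $1/\beta$.

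Replace the likelihood ratio by one on this event and renormalize. We obtain a Markov kernel $P'$ which is within $\beta^{-2p}$ of $P$ in total variation and satisfies $|P'-Q|\le\varepsilon Q$. There are at most $k$ windows, so we may replace $P$ by $P'$ in all of them. The kernels $Q^\pm=Q\pm(P'-Q)/\varepsilon$ are Markov, and

$$Q=\tfrac12Q^++\tfrac12Q^-,\qquad P'=\tfrac{1+\varepsilon}2Q^++\tfrac{1-\varepsilon}2Q^-. \tag{4.9}$$

*Step 2: coalescence.* We claim that each of $Q$ and $P'$ can be realized by a random map $F$, together with a random set $Y$ of at most $N+1$ points, so that

$$\Pr\{F(x)\notin Y\}\le\beta^{-\kappa_1}\quad\text{for every }x, \tag{4.10}$$

where $\kappa_1>0$ is a constant.

Partition $G$, up to a null set, into sets $A_j'\subset A_j$. Apply Lemma 4.1 to the killed $q$-chain started at $x$ at the beginning of the window. Choose $n$ uniformly from the second half of the window. By (4.7), $\beta^2(\log\beta)^2D_n$ has mean $O(\beta^{-\kappa_0}(\log\beta)^3)$. By (4.5) and (4.6), the mean of

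$$\int\Big|\mu_n-\sum_jc_{jn}^2\pi_n1_{A_j'}\Big|$$

is therefore at most $\beta^{-\kappa}$. So the law at time $n$ is close, on average, to a mixture of $\delta_\dagger$ and the normalized restrictions of $\pi_n$ to the non-null sets $A_j'$. Only the mixture weights depend on $x$.

Given $n$, draw one point from each of these laws and run it to the end of the window with the killed $q$-chain. Let $Y$ consist of the resulting points. Selecting one of them with the weights belonging to $x$ gives a law within $\beta^{-\kappa}$ of $Q(x,\cdot)$, and within $\beta^{-\kappa}+\varepsilon$ of $P'(x,\cdot)$. A maximal coupling, chosen measurably in $x$, corrects this to the exact law. This proves (4.10).

*Step 3: all windows.* Replace $Q$ by $P'$ first in the odd-numbered windows, and then in the even-numbered windows. Consider either of these two comparisons.

In each altered window, let an independent sign choose between random maps realizing $Q^+$ and $Q^-$. By (4.9), the signs have mean $0$ for one chain and mean $\varepsilon$ for the other. In each unaltered window use a pair $(F,Y)$ from Step 2. Different windows use independent maps.

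Fix an integer $r>(p+1)/\kappa_1$. Say that a run *fails* if its state lies outside $Y$ at the ends of $r$ consecutive unaltered windows. For every fixed sequence of signs, (4.10) bounds the probability of failure by $k\beta^{-r\kappa_1}=O(1/\beta)$.

Now condition on all the maps and sets. Until failure, the state is determined by a point of one of the last $r$ sets $Y$, or by the initial point, together with the at most $r$ signs read since then. The number of such descriptions is bounded in terms of $N$ and $r$. So the event that the run does not fail and ends in a given Borel set is decided by an automaton with boundedly many states.

By the coin theorem, the conditional probabilities of this event under the two chains differ by at most $C\varepsilon(\log k)^C$. Averaging over the maps and adding the failure probabilities completes the proof. ∎

Suppose now that $p-2<\gamma<\Delta(K)$, and take $S$ from Theorem 3.1(b). Choose $\delta>0$ so that $\gamma\ge p-2+2\delta$, and so that $\lambda_j\ge\lambda_S+2\delta$ whenever $\lambda_j>\lambda_S$. Put $R_k=\beta_k^{\lambda_S+\delta}$.

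By a diagonal argument there are open sets $G_k$, decreasing to $K$, and functions $u_k$, supported in $G_k$, which satisfy (3.4) at $\beta=\beta_k$ for all large $k$.

**Lemma 4.3.** *Let $\mu$ be a density of mass at most one with $\mu\le R_k\pi_k$. Start* (2.1) *from $\mu$ at time $k$. The paths which stay in $G_{2^ik}$ during $[2^ik,2^{i+1}k]$ for every $i\ge0$ have mass at least $\int u_k\mu-\beta_k^{-\kappa}$.*

**Proof.** The bounds of Lemma 4.2 are summable over these blocks, so it suffices to treat the $q$-chain. On the first block write $u=u_k$, $R=R_k$ and $G=G_k$. Define

$$\mu_k=1_G\mu,\qquad \mu_{n+1}=1_G\min(\mu_nq_n,\ R\pi_{n+1}).$$

These densities are dominated by those of the killed $q$-chain, and the last assertion of Lemma 4.1 applies. We estimate the decrease of $\int u\mu_n$. Multiplication by $1_G$ does not affect this integral.

By reversibility,

$$\int u(\mu_n-\mu_nq_n)=\frac12\iint\Gamma_n(x,y)(\rho_n(x)-\rho_n(y))(u(x)-u(y)).$$

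Here $|\rho_n(x)-\rho_n(y)|\le2\sqrt{1+R}\,|V_n(x)-V_n(y)|$. Integrating $\nabla u$ along segments and using (4.2) gives

$$\iint\Gamma_n(x,y)(u(x)-u(y))^2\le Ca^2\mathcal E_n(u)\le Ca^2J_\beta(u).$$

By (4.4), (4.7) and the Cauchy-Schwarz inequality, the total loss from the transitions is at most

$$C\big(Rka^2J_\beta(u)\log\beta\big)^{1/2}\le C(\beta^{-\delta}\log\beta)^{1/2}.$$

Next consider the truncation. We have $\mu_nq_n\le R\pi_n$, and mass is removed in $G$ only on $O_n=\{\rho_{n+1}=R\}$. Use (4.3), treating the region $\beta f>(\log\beta)^2$ separately. The mass removed at step $n$ is at most

$$R\int_{O_n}(\pi_n-\pi_{n+1})_+\le\frac Ck\Big((\log\beta)^2R\int_{O_n}\pi_{n+1}+\beta^{-1}\Big). \tag{4.11}$$

If $\lambda_j>\lambda_S$, then $R\int_{A_j}\pi_{n+1}\le\beta^{-\delta/2}$. If $\lambda_j\le\lambda_S$, then $c_{j,n+1}^2=o(R)$ by (4.5), so $(V_{n+1}-c_{j,n+1})^2\ge R/4$ on $O_n$. In that case (4.5) gives

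$$R\int_{O_n\cap A_j}\pi_{n+1}\le C\beta^2(\log\beta)^2D_{n+1}.$$

Since $\beta^2/k\asymp\beta^{2-p}$, the sum of (4.11) over the block is at most $\beta^{-\kappa}$.

Finally $\mu_{2k}\le R_{2k}\pi_{2k}$, so the construction can be repeated on the next block. The cost of changing the test function is

$$\int|u_k-u_{2k}|\mu_{2k}\le C\big(R_k\{J_{\beta_k}(u_k)+J_{\beta_{2k}}(u_{2k})\}\big)^{1/2}\le\beta^{-\kappa}.$$

Summing these losses over the blocks proves the lemma. ∎

**Proof of Theorem 2.1.** *Proof of* (i): Choose $i\in S$ with $\lambda_i=\lambda_S$, and let $\mu$ be the probability density proportional to $\pi_k1_{A_i}$. By (3.1) and (3.4), $\mu\le R_k\pi_k$ for large $k$, and $\int u_k\mu\to1$.

By Lemma 4.3, for some $k$ the values of $X_k$ from which $X_n\to K$ has positive probability form a set of positive Lebesgue measure. The paths used stay in $\Omega$, so this also holds for the original $f$. By (N), $X_k$ has an everywhere positive density. This proves (i).

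*Proof of* (ii): There are an open $G'\supset K$ and $\eta>0$ such that $\Lambda_{G'}(\beta)\ge\beta^{2-p+\eta}$ for all large $\beta$. Take an open $G\supset K$ with closure in $G'\cap\Omega_0$. Let $\mu_n$ be the density of the $q$-chain started at $x\in G$ at time $k$ and killed on leaving $G$. By (4.7) and (4.4), some $n\in[3k/2,2k]$ satisfies

$$D_n\le C(\log\beta)/k,\qquad \mathcal E_n(v_n)\le C\beta^{2-p}\log\beta. \tag{4.12}$$

Hence $\|v_n\|_n^2\le C\beta^{-\eta}\log\beta$. By (4.4) and (4.6), the mass of $\mu_n$ tends to zero, uniformly in $x$. By Lemma 4.2, the probability that (2.1) stays in $G$ during $[k,2k]$ also tends to zero. Thus $P\{X_n\in G\text{ for all }n\ge n_0\}=0$ for every $n_0$. ∎

**Proof of Theorem 2.2.** By (2.3) there are an open $G'\supset L$ and $\eta>0$ with $\Lambda^{(2)}_{G'}(\beta)\ge\beta^{2-p+\eta}$ for large $\beta$. Take an open $G\supset L$ with closure in $G'\cap\Omega_0$. Define $\mu_n$ and choose $n$ as in (4.12).

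By (3.1) and (3.4), $\|u_n\|_n^2\ge\beta^{-\lambda_S+o(1)}$. So $\hat u=u_n/\|u_n\|_n$ satisfies $\mathcal E_n(\hat u)\le\beta^{2-p}$. Decompose $v_n=s\hat u+v^\perp$ orthogonally for $\|\cdot\|_n$. Then $|s|\le C$ and $\mathcal E_n(v^\perp)\le C\beta^{2-p}\log\beta$.

It follows that $\|v^\perp\|_n^2\le\beta^{-\eta/2}$. Otherwise the span of $\hat u$ and $v^\perp$ would contradict the lower bound on $\Lambda^{(2)}_{G'}$. By (4.4) and (4.6), $\mu_n$ is therefore within $o(1)$ in $L^1$ of $\mu^*=s^2\hat u^2\pi_n$. Multiplying $\mu^*$ by $1-o(1)$, we may assume that its mass is at most one.

We have $\mu^*\le R_n\pi_n$. Also $u_n^2(1-u_n)$ is at most $|1-u_n|$ on the cells in $S$, and at most $u_n^2$ on the other cells. Hence (3.1) and (3.4) give $\int(1-u_n)\mu^*\to0$. Apply Lemma 4.2 on $[k,n]$, and Lemma 4.3 from time $n$. All estimates are uniform in $x$, so

$$P\{X_l\in G\text{ for all }l\ge k,\ X_l\not\to K\}\to0\qquad(k\to\infty).$$

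These events increase with $k$, so each is null. ∎

**Proof of Corollary 2.1.** Euler's identity $f=\sum b_ix_i\partial_if$ shows that all critical points of $f$ are zeros. Since $\sum e^{-c/a_n}<\infty$ for every $c>0$, almost every bounded run approaches the critical set (Benaïm (1999, Propositions 4.1, 4.4, 6.4 and Theorem 5.7)). Thus it converges to $L_r=\{f=0,\ |x|\le r\}$ for some integer $r$.

If $p<p^*$, apply Theorems 3.3, 2.1(i) and 2.2 with $K=\{0\}$ and $L=L_r$. If $p>p^*$, then Theorem 3.3 gives $\Delta(L_r)\le p^*-2$, and Theorem 2.1(ii) applies to each $L_r$. ∎

## 5. Proofs for Results in Section 3

Below, *subanalytic* means globally subanalytic. This class is closed under Boolean operations and projections. Its subsets of the line are finite unions of points and intervals. We use three published facts.

(S1) If a subanalytic set in $\mathbb R^d$ has empty interior, some subanalytic bi-Lipschitz homeomorphism of $\mathbb R^d$ maps it into finitely many graphs of Lipschitz subanalytic functions on $\mathbb R^{d-1}$ (Valette (2005); Valette (2012, Theorem 2.1.2 and Lemma 2.1.5), applied to a constant family).

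(S2) On each member of some finite subanalytic partition, a nonnegative subanalytic function is comparable to a product of rational powers of distances to subanalytic sets (Valette (2012, Proposition 2.2.1)).

(S3) A subanalytic family of sets is a finite union of subanalytic families with the following property. Any two points $x,y$ of a member can be joined within that member by a curve of length at most $C|x-y|$, where $C$ does not depend on the parameter (Kurdyka and Parusiński (2006, Theorem 1.2)).

The next lemma adapts the lifting construction of Valette (2012, Section 2.3) so that it spreads out each point.

**Lemma 5.1.** *Let $\varphi_1,\dots,\varphi_r$ be nonnegative subanalytic functions on $\mathbb R^d$, and let $U$ be bounded and subanalytic. There are uniformly Lipschitz maps $\tau_\omega:\mathbb R^d\to\mathbb R^d$, $\omega\in[0,1]^d$, jointly continuous and with $\tau_0$ the identity, and a subanalytic function $m\ge0$ on $U$, such that:*

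(i) $\varphi_i\circ\tau_\omega\asymp\varphi_i$ *uniformly in $\omega$;*

(ii) *if $x\in U$, $m(x)>0$ and $\omega$ is uniformly distributed, then $\tau_\omega x$ has density at most $C/m(x)$;*

(iii) $\int_Um^{-s}<\infty$ *for every $s<1$.*

**Proof.** We use induction on $d$, taking $m=1$ when $d=0$.

By (S2), it suffices to preserve finitely many subanalytic sets, and to preserve finitely many distance functions up to constants. Every subanalytic set is a Boolean combination of closed subanalytic sets. If the distance to the boundary of a closed set is preserved up to constants, then continuity in $\omega$ shows that the set, its complement and the distance to it are preserved too. So we may assume $\varphi_i=\operatorname{dist}(\cdot,Z_i)$, where $Z_i$ is nonempty, closed and has empty interior.

Conjugation by a subanalytic bi-Lipschitz homeomorphism affects only the constants. By (S1), we may assume that the $Z_i$ lie in the graphs of Lipschitz subanalytic functions $\zeta_1\le\dots\le\zeta_e$ of $x'=(x_1,\dots,x_{d-1})$. Adding two constant functions and reordering, we may also assume that $U$ lies between the graphs of $\zeta_1$ and $\zeta_e$.

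Put $\delta_l=\zeta_{l+1}-\zeta_l$ and $Z_{il}=\{x':(x',\zeta_l(x'))\in Z_i\}$. Omitting empty sets, we have

$$\operatorname{dist}(x,Z_i)\asymp\min_l\{|x_d-\zeta_l(x')|+\operatorname{dist}(x',Z_{il})\}. \tag{5.1}$$

Let $\tau'$ and $m'$ be given by the induction hypothesis for the functions $\delta_l$ and $\operatorname{dist}(\cdot,Z_{il})$, and for the projection of $U$. Put

$$\sigma(\nu)=\nu+\tfrac12\omega_d\nu(1-\nu),\qquad z_l=\min\{(x_d-\zeta_l(x'))_+,\delta_l(x')\}.$$

Define $\tau_\omega x$ to have first coordinates $\tau'x'$ and last coordinate

$$\zeta_1(\tau'x')-(\zeta_1(x')-x_d)_++\sum_{l<e}\delta_l(\tau'x')\,\sigma\Big(\frac{z_l}{\delta_l(x')}\Big)+(x_d-\zeta_e(x'))_+ .$$

A summand with $\delta_l(x')=0$ is taken to be zero. The function $(z,\delta,\delta')\mapsto\delta'\sigma(z/\delta)$ is Lipschitz on the convex cone $\{0\le z\le\delta,\ 0\le\delta'\le C\delta\}$. So the maps $\tau_\omega$ are uniformly Lipschitz and jointly continuous, and $\tau_0$ is the identity.

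Since $\sigma(\nu)\asymp\nu$ and $1-\sigma(\nu)\asymp1-\nu$, every vertical distance $|x_d-\zeta_l(x')|$ is preserved up to constants. Thus (5.1) gives (i).

Put $m(x)=m'(x')\min_l|x_d-\zeta_l(x')|$. Given $\omega_1,\dots,\omega_{d-1}$, the last coordinate of $\tau_\omega x$ is uniform on an interval of length at least $c\min_l|x_d-\zeta_l(x')|$. This gives (ii), and Fubini's theorem gives (iii). ∎

**Proof of Theorem 3.1.** *Proof of* (a): We use Hironaka's resolution of singularities (see Atiyah (1970) or Watanabe (2009, Theorem 2.3)). Near each point of $L$ there is a proper analytic map $g$ which is an isomorphism off the zeros of $f$. Around each point above $L$ there are coordinates in which $f\circ g$ is a nonconstant monomial and the Jacobian of $g$ is a monomial times a nonvanishing function.

By compactness and properness, the images of finitely many small coordinate cubes cover a neighborhood of $L$ up to a null set. Split each cube into orthants and rescale. We obtain injective maps $g_j$ of $(0,1)^d$, analytic on its closure, with

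$$f\circ g_j=c\,y^\alpha,\qquad |\det Dg_j|\asymp\prod_iy_i^{h_i-1},$$

where $\alpha\ne0$ and $h_i\ge1$ depend on $j$. Let $A_j$ be the image of $g_j$, and put $\lambda_j=\min_ih_i/\alpha_i$.

The upper bound in (3.1) follows from $e^{-\beta f}\le C(\beta f)^{-s}$ with $s<\lambda_j$. For the lower bound, restrict the minimizing coordinate to $y_i<\beta^{-1/\alpha_i}$.

Substitute $y_i=e^{-s_i}$. The measure $e^{-\beta f}dx$ on $A_j$ becomes comparable to $\nu(s)ds$ on $(0,\infty)^d$, where

$$\nu(s)=\exp(-c\beta e^{-\alpha\cdot s}-h\cdot s).$$

The pull-back $\tilde u$ of $u$ satisfies $|\nabla_s\tilde u|\le C|\nabla u|$. The density $\nu$ is log-concave. It has exponential tails uniformly in $\beta$ and mass at least $\beta^{-C}$, so its normalized second moment is $O((\log\beta)^2)$. The Poincaré constant of a log-concave probability measure is at most a constant times its second moment (Kannan, Lovász and Simonovits (1995), Bobkov (1999)). This proves (3.2).

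Let $\partial=\sum_i\partial/\partial s_i$. The boundary terms give $\int\partial(\tilde u^2\nu)\le0$, while $\partial\log\nu=\beta f\sum\alpha_i-\sum h_i$. Hence

$$\int\beta f\tilde u^2\nu\le C\int(\tilde u^2+|\tilde u\,\partial\tilde u|)\nu.$$

Summing over the cells proves (3.3).

*Proof of* (b): There are finitely many choices of $S$, and the conclusion passes from $G$ to larger sets. So it suffices to find $S$ for each fixed $G\subset\Omega$. Let $G_0\supset K$ be a finite union of open balls with closure in $G$. Let $U$ be a finite union of open balls which contains the closures of the cells and of $\Omega$, with $f$ analytic and nonnegative near $\bar U$. Fix $\gamma'\in(\gamma,\Delta(K))$.

*Step 1: a sequence of scales.* For a sequence $\beta\to\infty$ there are functions $u$ supported in $G_0$ with $\mathcal E_\beta(u)\le\beta^{-\gamma'}\|u\|_\beta^2$. Let $c_j$ attain the minimum in (3.2). Then $\|u\|_\beta^2\le Cc_i^2m_i(\beta)$ for some $i$. Normalize $u$ so that $c_i=1$.

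Some open interval in $(0,1)$ of length $1/(N+1)$ contains none of the $c_j$. Let $\psi$ be continuous, linear on that interval, zero to its left and one to its right. Put $S=\{j:\psi(c_j)=1\}$, so that $i\in S$. By (3.2),

$$J_\beta(\psi(u))\le C(\log\beta)^2\beta^{-\gamma'}m_i(\beta)\le\beta^{-\lambda_S-\gamma'+o(1)}.$$

Pass to a subsequence on which $S$ is constant, and choose a rational $\theta\in(\lambda_S+\gamma,\lambda_S+\gamma')$. Put

$$A=\bigcup_{j\in S}A_j,\qquad B=(U\setminus G_0)\cup\bigcup_{j\notin S}A_j,$$

$$J^*_\beta(v)=\int_U|\nabla v|^2e^{-\beta f}+\int_A(1-v)^2e^{-\beta f}+\int_Bv^2e^{-\beta f}.$$

Write $t=1/\beta$, and mollify $\psi(u)$ at scale $t$. The weight changes by a bounded factor over this distance. So along the sequence we obtain smooth functions $u_1$ with $|\nabla u_1|\le C/t$ and $J_\beta^*(u_1)\le Ct^\theta$.

*Step 2: pointwise bounds.* Apply Lemma 5.1 to $U$ and to three functions: $1_A$, $1_B$, and the function equal to $f$ on $U$ and to one elsewhere. Put

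$$u_2(x)=\int_{[0,1]^d}u_1(\tau_\omega x)\,d\omega.$$

This function is $(C/t)$-Lipschitz. Suppose $x\in U$, $f(x)<t$ and $m(x)>0$. Then $\tau_\omega x$ lies in $U\cap\{f<Ct\}$, where $e^{-\beta f}\ge c$, and it has density at most $C/m(x)$. By Jensen's inequality,

$$\limsup_{y\to x}\frac{|u_2(y)-u_2(x)|}{|y-x|}\le C\Big(\frac{t^\theta}{m(x)}\Big)^{1/2}. \tag{5.2}$$

The right side also bounds $|1-u_2(x)|$ if $x\in A$, and $|u_2(x)|$ if $x\in B$.

*Step 3: all scales.* Fix a small rational $\eta>0$. For every $t\in(0,1)$ put

$$O_l(t)=\{x\in U:f(x)<t,\ m(x)>t^{l\eta}\},\qquad 1\le l\le\lceil(\theta+2)/\eta\rceil.$$

Let $A(t)$ and $B(t)$ be the parts of $A$ and $B$ on which $f<t$ and $m>t^{\theta-\eta}$.

Split each family $O_l(t)$ into pieces as in (S3). Give each piece of $O_l(t)$ the *rate* $t^{(\theta-l\eta)/2-\eta}$. Add $\mathbb R^d$ as one more piece, with rate $t^{-1-\eta}$. A *step* joins two points of one piece, and costs their distance times the rate of that piece. Let $v_t(x)$ be the smaller of one and the infimum of the costs of chains of steps from $B(t)$ to $x$.

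If there are $q$ pieces, chains of fewer than $2^q$ steps suffice. Indeed, take a piece of lowest rate among those used by a chain. Replace everything from its first use to its last use by a single step, which does not increase the cost. The two remaining subchains use fewer pieces, so induction applies. Hence $v_t(x)$ is subanalytic in $(t,x)$.

Consider small $t$ in the sequence of Step 1. By Step 2, $u_2\ge2/3$ on $A(t)$ and $u_2\le1/3$ on $B(t)$. By (5.2), (S3) and the global Lipschitz bound, each step changes $u_2$ by at most $Ct^\eta$ times its cost. Therefore $v_t=1$ on $A(t)$.

The set of $t$ for which $v_t=1$ on $A(t)$ is subanalytic, and it accumulates at zero. It therefore contains an interval $(0,t_0)$.

For every $t$ in this interval, $v_t$ is Lipschitz, equals one on $A(t)$, and vanishes on $B(t)$. Almost everywhere on each piece, $|\nabla v_t|$ is at most the rate of that piece. By Lemma 5.1(iii), the volume of $\{m\le t^s\}$ is at most $Ct^{s-\eta}$ for $0\le s\le\theta+3$. Integrate over $O_1(t)$, over the sets $O_l(t)\setminus O_{l-1}(t)$, and over the remainder. We obtain

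$$\int_{U\cap\{f<t\}}\big(|\nabla v_t|^2+1_A(1-v_t)^2+1_Bv_t^2\big)\le Ct^{\theta-4\eta}.$$

Now take $\beta=t^{-1-\eta}$. The set $\{f\ge t\}$ contributes at most $Ct^{-2-2\eta}\exp(-t^{-\eta})$ to $J^*_\beta(v_t)$. Thus, for all large $\beta$,

$$J^*_\beta(v_t)\le C\beta^{-(\theta-4\eta)/(1+\eta)}.$$

Let $\chi$ be a fixed cutoff, equal to one on $G_0$ and compactly supported in $G$. Since $U\setminus G_0\subset B$, we have $J_\beta(\chi v_t)\le CJ_\beta^*(v_t)$. For small $\eta$ this is (3.4). ∎

**Proof of Theorem 3.2.** Let $0<s<\lambda'(K)$, and let $G\supset K$ be so small that $\lambda>s$ on $G\setminus K$. Take a cutoff $\chi$ which is compactly supported in $G$ and equals one near $K$. Then $f^{-s}$ is integrable on the support of $\nabla\chi$, so $\mathcal E_\beta(\chi)\le C\beta^{-s}$.

Choose cells for $K$ inside $\{\chi=1\}$. Since they cover a neighborhood of $K$, (3.1) gives $\min_j\lambda_j\le\lambda(K)$. Hence $\|\chi\|_\beta^2\ge\beta^{-\lambda(K)+o(1)}$. This proves the first inequality of (i), even with $\liminf$ in (2.2). The second follows from the lower semicontinuity of $\lambda$.

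If $0<\gamma<\Delta(K)$, the functions of Theorem 3.1(b) give $\Lambda_G(\beta)\le\beta^{-\gamma+o(1)}$ for every $G$ and all large $\beta$. Together with the preceding paragraph, which covers $\Delta(K)=0$, this proves (ii).

For (iii), use the same functions $u$, and choose $i\in S$ with $\lambda_i=\lambda_S$. Then

$$\int|\nabla u|^2e^{-C\beta\tilde f\circ h}\le\beta^{-\lambda_S-\gamma},$$

$$\int u^2e^{-C\beta\tilde f\circ h}\ge\tfrac12m_i(C^2\beta)-\beta^{-\lambda_S-\gamma}=\beta^{-\lambda_S+o(1)}.$$

Changing variables by $h$ shows that the exponent of $(\tilde f,\tilde K)$ is at least $\gamma$. The result follows by symmetry. ∎

**Proof of Theorem 3.3.** The set $\{f\le t\}$ has volume at least $ct^b$ in any neighborhood of the origin. Hence $\lambda(0)\le\min(b,\lambda')$. By Theorem 3.2(i),

$$\Delta(\{0\})\ge\lambda'-\lambda(0)\ge(\lambda'-b)_+ .$$

It remains to prove the two eigenvalue bounds.

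Write $x_i=e^{-b_is}\sigma_i$, where $s>0$ and $\sigma$ lies on a sphere $\Sigma$ centered at the origin. Take $\Sigma$ so large that $G\setminus\{0\}\subset\{s>1\}$. Then $dx\asymp e^{-bs}ds\,d\sigma$ and $f(x)=e^{-s}f(\sigma)$. Derivatives of $u$ in $(s,\sigma)$ are bounded by $C|\nabla u|$.

Cover a neighborhood of the zeros of $f$ in $\Sigma$ by cells, constructed in charts of $\Sigma$ as in Theorem 3.1(a). By homogeneity their exponents satisfy $\min_j\lambda_j=\lambda'$. Let $C_j$ be the set of points with $\sigma$ in the $j$th cell. In logarithmic coordinates the weight on $C_j$ is again comparable to a log-concave density of the form $\nu$. So $C_j$ has mass $\beta^{-\min(b,\lambda_j)+o(1)}$ and satisfies (3.2).

Let $u$ be supported in $G$, and let $c_j$ be its weighted mean on $C_j$. The function $u$ vanishes on $C_j\cap\{s<1\}$, which has mass $\beta^{-\lambda_j+o(1)}$. Hence

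$$c_j^2\beta^{-\lambda_j}\le\beta^{o(1)}\mathcal E_\beta(u). \tag{5.3}$$

The set $\{s>\log\beta\}$, with the origin added, is an ellipsoid $B_\beta$. Its volume is comparable to $\beta^{-b}$, and the weight on it is comparable to one. Let $c_0$ be the Lebesgue mean of $u$ on $B_\beta$. By convexity, $\int_{B_\beta}(u-c_0)^2\le C\mathcal E_\beta(u)$. Each $C_j$ contains a fixed fraction of $B_\beta$, so

$$(c_j-c_0)^2\beta^{-b}\le\beta^{o(1)}\mathcal E_\beta(u). \tag{5.4}$$

Apart from a null set, the rays outside the sets $C_j$ have $f(\sigma)\asymp1$. On each such ray the weight is log-concave in $s$, has Poincaré constant $O((\log\beta)^2)$, and gives a fixed fraction of its mass to $B_\beta$. The integral of $(u-c_0)^2e^{-\beta f}$ over these rays is therefore at most $\beta^{o(1)}\mathcal E_\beta(u)$.

Use (5.3) when $\lambda_j\le b$, and (5.4) when $\lambda_j>b$. Adding the contributions gives

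$$\|u\|_\beta^2\le\beta^{o(1)}\big(\mathcal E_\beta(u)+c_0^2\beta^{-b}\big). \tag{5.5}$$

Every two-dimensional space contains a nonzero $u$ with $c_0=0$. So (5.5) proves the bound on $\Lambda_G^{(2)}$. Finally, (5.3) and (5.4), for an index with $\lambda_j=\lambda'$, give

$$c_0^2\beta^{-b}\le\beta^{(\lambda'-b)_++o(1)}\mathcal E_\beta(u).$$

Substituting this in (5.5) proves the bound on $\Lambda_G$. ∎
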